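# The Sample Complexity of Causal Falsification of Digital Twins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confounded observational data cannot in general certify a digital twin, but they can falsify one. We ask how many trajectories this takes. Suppose the twin has $k$ possible outputs and a total variation error of at least $\varepsilon$ that no confounding can explain. For a single decision, $\Theta(k^{1-1/L})$ trajectories are necessary and sufficient to detect the error. The integer $L$ increases by one at each of infinitely many explicit thresholds, and the unconfounded rate $\sqrt k$ survives exactly when $\varepsilon>1/8$. Exhibiting a causal bound that the twin violates obeys a second exact staircase, and is polynomially harder for small $\varepsilon$. For sequential decisions with horizon $T$, we determine the order $L$ for both tasks up to absolute constants, and with the sharp constant as $H=\min\{T,1/\varepsilon\}$ grows. It is asymptotic to $\log H/(2\sqrt\varepsilon)$ for detecting an error and to $\log H/\varepsilon$ for locating one. The horizon therefore enters only logarithmically, and its effect saturates at about $1/\varepsilon$ steps.

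## 1 Introduction

### 1.1 Motivation

A digital twin predicts how a real process responds to interventions. Cornish et al. (2023) and Taufiq (2025, Chapter 4) assess such predictions using observational data that may be arbitrarily confounded. They derive longitudinal bounds that a correct twin must satisfy, and test a chosen list of them. They describe the choice of list as ad hoc, and suggest automating it.

This raises a question about the best possible procedure. If a twin contradicts the observational distribution by a definite amount, how much data is needed to notice? A second question concerns the main attraction of their method, which is that a rejection identifies a failure mode. Does identifying one require more data than noticing that one exists?

### 1.2 Contribution

We measure the contradiction by the smallest total variation error of the twin that is consistent with the observational distribution. We then prove the following.

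- For one decision, we determine both sample complexities up to constant factors, for every fixed error $\varepsilon\in(0,1)$ (Theorem 2).
- For every horizon, we give upper and lower bounds whose exponents match in the sense described in the abstract (Theorem 3).
- Our procedures achieve these bounds when the twin is available only as a simulator (Proposition 4).

### 1.3 Related work

The bounds of Cornish et al. (2023) extend those of Manski (1990) and are related to those of Zhang and Bareinboim (2019). Their tests control type I error exactly, but come with no minimax guarantee on power. Laudy (2026) and Dadgostari and Nazemi (2026) study which claims of a twin can be validated at all.

The closest quantitative results come from distribution testing. Testing equality to a known law takes order $\sqrt k$ samples (Paninski, 2008; Valiant and Valiant, 2017), while estimating the distance to it takes order $k/\log k$ (Valiant and Valiant, 2011; Jiao et al., 2018). For one decision, these results place our detection problem between those two rates. Canonne et al. (2022) and Kania et al. (2025) treat nulls that are balls around a known law. Our single-decision null is instead one-sided. One-sided nulls appear in Gaussian white noise in Juditsky and Nemirovski (2002), and as subtractive contamination of two given hypotheses in Vallinayagam et al. (2026).

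Several of our tools are established. Raskhodnikova et al. (2009) obtain lower bounds of the form $k^{1-1/L}$ by matching moments. Acharya et al. (2017) estimate Rényi entropy of integer order $L$ at this rate by counting collisions. Wu and Yang (2019) and Ferreira Pinto and Harms (2024) use Chebyshev polynomials for support size. To our knowledge, the exact thresholds, the separation between detecting and locating, and the dependence on the horizon are new.

## 2 Causal formulation

### 2.1 The real-world process and the twin

We use the potential outcomes model of Robins (1986), as adopted by Cornish et al. (2023). The real process has potential outcomes $X_t(a_{1:t})\in\mathcal X_t$ for $1\le t\le T$. The data are $n$ i.i.d. copies of
$$A_1,\ X_1(A_1),\ \dots,\ A_T,\ X_T(A_{1:T}).$$
At least two actions are available at each step, and the actions may depend on the potential outcomes in any way. We take the initial observation to be constant, as within one stratum of patients, and assume $|\mathcal X_{1:T}|\le k$ with $k\ge2$.

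Fix an action sequence $a_{1:T}$, and let $q$ be the law of the twin's output under it. Until Section 4.3, $q$ is known.

A *history* is a sequence $v=x_{1:t}$ of length $|v|=t\in\{0,\dots,T\}$. We write $u\preceq v$ if $u$ is a prefix of $v$. The *children* of $v$ are its extensions by one step. For a measure $r$ on $\mathcal X_{1:T}$, we write $r(v)$ for the mass of the trajectories beginning with $v$.

Let $N=\max\{t\ge0:A_{1:t}=a_{1:t}\}$, and let $W=X_{1:N}(A_{1:N})$ be the history observed before the agent departs from $a_{1:T}$. Define
$$d(v)=\mathbb P(W=v),\qquad p(v)=\mathbb P(v\preceq W).$$

### 2.2 Falsifiable error

Call a set of histories *prefix-free* if none of its members is a proper prefix of another. The *falsifiable error* of the twin is
$$\Delta=\max_{S\text{ prefix-free}}\ \sum_{v\in S}\big(p(v)-q(v)\big).$$
The next result justifies the name. Its first assertion is the longitudinal form of Manski's bounds.

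**Proposition 1.** *A law $r$ for $X_{1:T}(a_{1:T})$ is consistent with the observational distribution if and only if $r(v)\ge p(v)$ for all histories $v$. The total variation distance from $q$ to the set of such laws is $\Delta$.*

All proofs are in the Appendix.

### 2.3 Detecting and locating an error

A *witness* is a function $f\ge0$ on histories such that $\sum_v f(v)(p(v)-q(v))>0$. It specifies a weighted combination of causal bounds that the twin violates.

Every false hypothesis in the framework of Cornish et al. supplies a witness. Take an outcome $f$, shifted so that its worst-case lower value is zero, and a conditioning set $B_{1:t}$. Let $S$ be the set of histories that first leave $B_{1:t}$ at their last step. Their lower bound is
$$Q_{\rm lo}=\frac{\sum_{v\in B_{1:t}}f(v)p(v)}{1-\sum_{v\in S}p(v)}.$$
The twin's conditional mean $\widehat Q$ is below $Q_{\rm lo}$ exactly when $f\mathbf 1_{B_{1:t}}+\widehat Q\,\mathbf 1_S$ is a witness. Upper bounds are symmetric.

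We consider two kinds of procedure.

- A *test* must accept with probability at least $0.95$ when $\Delta=0$, and reject with probability at least $0.95$ when $\Delta\ge\varepsilon$.
- A *locator* must abstain with probability at least $0.95$ when $\Delta=0$, and output a witness with probability at least $0.95$ when $\Delta\ge\varepsilon$.

Let $n_{\rm det}(k,\varepsilon,T)$ and $n_{\rm loc}(k,\varepsilon,T)$ be the least sample sizes at which these exist for all observation spaces and twins as above.

## 3 Sample complexity of falsification

### 3.1 A single decision

For integers $L\ge1$, put $\alpha_L=L^L/(L+1)^{L+1}$ and
$$\varepsilon_L=\sup_{u>0}\frac{\sinh^2u}{\cosh^2(Lu)},\qquad
\varepsilon_L'=\max_{\delta>0}\Big(\frac1\delta+\frac{(1+\delta)^L}{\alpha_L}\Big)^{-1}.$$
Both sequences decrease to zero.

| $L$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\varepsilon_L$ | $1$ | $1/8$ | $(2\sqrt3-3)/9\approx0.0516$ | $0.0283$ | $0.0179$ |
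| $\varepsilon'_L$ | $1/8$ | $0.0688$ | $0.0475$ | $0.0363$ | $0.0294$ |

**Theorem 2.** *For $\varepsilon\in(0,1)$, let*
$$L_{\rm det}=\min\{L:\varepsilon_L<\varepsilon\},\qquad L_{\rm loc}=\min\{L:\max(\varepsilon_L,\varepsilon'_L)<\varepsilon\}.$$
*Then, with constants depending only on $\varepsilon$,*
$$n_{\rm det}(k,\varepsilon,1)=\Theta\big(k^{1-1/L_{\rm det}}\big),\qquad n_{\rm loc}(k,\varepsilon,1)=\Theta\big(k^{1-1/L_{\rm loc}}\big).$$

Substituting $u=x/L$ and $\delta=x/L$ gives
$$L^2\varepsilon_L\to\max_{x>0}\frac{x^2}{\cosh^2x},\qquad L\varepsilon_L'\to\max_{x>0}\frac1{1/x+e^{1+x}}.\tag{1}$$
For small $\varepsilon$, the two exponents are therefore about $1-1.51\sqrt\varepsilon$ and $1-6.48\,\varepsilon$. At $\varepsilon=0.01$, detecting takes order $k^{6/7}$ trajectories and locating takes order $k^{15/16}$.

**Intuition.** Let $q$ be uniform and write $\theta=p/q$. With far fewer than $k^{1-1/L}$ trajectories, no outcome is seen $L$ times, so the data reveal only the first $L-1$ moments of $\theta$.

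Suppose $\theta=3/2$ on a quarter of the outcomes and $\theta=1/2$ elsewhere, so that $\Delta=1/8$. Compare this with a correct twin and an agent who chooses $a_1$ for exactly three quarters of the possible outcomes, so that $\theta\in\{0,1\}$. In both cases the first two moments of $\theta$ equal $3/4$. Confounding can thus hide this error until triple collisions appear.

### 3.2 Sequential decisions

Let $H=\min\{T,1/\varepsilon\}$, and put
$$\Lambda_{\rm det}=\frac{\log(1+H)}{2\sqrt\varepsilon},\qquad\Lambda_{\rm loc}=\frac{\log(1+H)}{\varepsilon}.$$

**Theorem 3.** *Let $\bullet\in\{\mathrm{det},\mathrm{loc}\}$. For every $\varepsilon\in(0,1)$ and $T\ge1$, there are integers $L^-_\bullet$ and $L^+_\bullet$ such that, for all $k\ge2$,*
$$c\,k^{1-1/L^-_\bullet}\le n_\bullet(k,\varepsilon,T)\le C\,k^{1-1/L^+_\bullet},$$
*where $c,C>0$ depend only on $\varepsilon$. The ratios $L^\pm_\bullet/\Lambda_\bullet$ lie between two positive absolute constants, and tend to $1$ as $H\to\infty$.*

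**Intuition.** Over several steps, different trajectories can violate the bounds at different times. Each timestep then carries a small share of the error, which is easier to hide.

This cannot continue indefinitely. Excess mass at a history either persists or is removed when the agent departs from $a_{1:T}$, and in both cases it leaves a trace at the stopped history $W$. A statistic evaluated at $W$ can therefore collect the error from all timesteps at once.

## 4 Falsification methodology

### 4.1 Collision statistics

Fix a small $\eta\in(0,\varepsilon/2)$. An *envelope* is a measure $\bar q$ on $\mathcal X_{1:T}$ with total mass at most $1+2\eta$ and $\bar q(x)\ge\max\{q(x),\eta/k\}$ for all $x$. One example is $q+\eta/k$. Put $\ell(v)=p(v)/\bar q(v)$, so that $\ell\le1$ whenever $\Delta=0$.

Let $V$ be either the set of all histories, or the set of histories of one length $t\ge1$. Let $W^V$ be the longest prefix of $W$ in $V$, if there is one, and put $d_V(v)=\mathbb P(W^V=v)$. Thus $d_V=d$ in the first case and $d_V=p$ in the second.

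For $v\in V$, let $n_v$ count the trajectories with $v\preceq W$, and let $n_v'$ count those with $W^V=v$. Writing $(m)_j$ for the falling factorial, define
$$U_j(v)=\frac{n'_v\,(n_v-1)_j}{(n)_{j+1}\,\bar q(v)^j},\qquad\text{so that}\qquad\mathbb E\,U_j(v)=d_V(v)\,\ell(v)^j.$$

### 4.2 Tests and locators

For polynomials $F$ and $g$, linear combinations of the $U_j(v)$ and constants give unbiased estimates of
$$\Phi(F)=\sum_{|v|\ge1}\bar q(v)F(\ell(v)),\qquad\Psi(g)=\mathbb E\,g(\ell(W)).$$
The first uses one set $V$ for each timestep. The second uses the set of all histories.

Let $P_L$ be the polynomial of degree $L$ with $P_L(\cos^2u)=\cos^2(Lu)$. It takes values in $[0,1]$ on $[0,1]$, is convex and increasing on $[1,\infty)$, and satisfies $P_L(\cosh^2u)=\cosh^2(Lu)$.

When $T\le1/\varepsilon$, our test rejects if the estimate of $\Phi(P_L)$ is large. When $T>1/\varepsilon$, it uses $\Psi(P_{L-1})$ instead. After a rejection, our locator outputs
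$$f(v)=U_{L-1}(v)/\bar q(v),\tag{2}$$
with the same choice of sets $V$. Appendix B specifies $L$ and the rejection threshold.

### 4.3 Twins available only through simulation

**Proposition 4.** *The upper bounds in Theorems 2 and 3 remain valid when $q$ is accessible only through $C'k\log k$ independent runs of the twin, where $C'$ depends only on $\varepsilon$.*

## 5 Discussion

Allowing for arbitrary confounding changes the exponent of the sample complexity, although for fixed $\varepsilon$ that exponent stays bounded away from one at all horizons. For small errors, any method that works by naming a violated bound needs polynomially more data than an optimal test, however that bound is chosen.

**Limitations.** The results are worst-case over twins and agents, with $\varepsilon$ fixed as $k$ grows, and the constants are not optimised. We have not found the exact thresholds for $T\ge2$. Our locator carries no guarantee when $0<\Delta<\varepsilon$.

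**Future work.** It would be useful to allow many initial strata with unknown probabilities, and to find out how much a sensitivity model lowers the thresholds.

## Appendix A. Proof of Proposition 1

Necessity holds because $v\preceq W$ implies $v\preceq X_{1:T}(a_{1:T})$.

Conversely, suppose $e=r-p\ge0$. The values of $e$ at the children of $v$ sum to $e(v)+d(v)$. Redefine the unobserved outcomes $X_t(a_{1:t})$, $t>N$, by starting at $W$ and moving from $v$ to its child $u$ with probability $e(u)/(e(v)+d(v))$. The data are unchanged. By induction on $|v|$, the probability of reaching $v$ with $N<|v|$ is $e(v)$. The new law is therefore $p+e=r$.

The members of a prefix-free set define disjoint events. Hence every consistent $r$ is at distance at least $\Delta$ from $q$.

To attain this, let $s(v)=\max\{p(v),q(v)\}$ for $|v|=T$. For shorter $v$, let $s(v)$ be the larger of $p(v)$ and the sum of $s$ over the children of $v$. By backward induction, $s(v)-q(v)$ is the maximum defining $\Delta$, restricted to extensions of $v$. Thus $s(\emptyset)=1+\Delta$.

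Distributing each surplus among the children gives a measure $s'$ of mass $1+\Delta$ that dominates both $p$ and $q$. Starting from $r(\emptyset)=1$, split $r(v)$ among the children $u$ so that $p(u)\le r(u)\le s'(u)$. This is possible because $\sum_up(u)\le r(v)\le\sum_us'(u)$. Then $r$ is consistent, and
$$\sum_x(r(x)-q(x))_+\le\sum_x(s'(x)-q(x))=\Delta.\qquad\square$$

## Appendix B. Upper bounds

### B.1 Two lemmas

**Lemma 5.** *Let $g\ge0$ be nondecreasing, and let $G(\theta)=\int_0^\theta g$. For $v\in V$,*
$$\bar q(v)G(\ell(v))\le\sum_{u\in V,\ u\succeq v}d_V(u)\,g(\ell(u)).$$

*Proof.* If $v$ is maximal in $V$, then $d_V(v)=p(v)$, and the claim follows from $G(\theta)\le\theta g(\theta)$. Otherwise, $y=\ell(v)-d(v)/\bar q(v)$ is the $\bar q$-weighted average of $\ell$ over the children of $v$. Convexity gives
$$\bar q(v)G(\ell(v))\le d(v)g(\ell(v))+\bar q(v)G(y)\le d(v)g(\ell(v))+\sum_{u\text{ child of }v}\bar q(u)G(\ell(u)).$$
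The result follows by backward induction. $\square$

**Lemma 6.** *Let $m_j=\sum_{v\in V}d_V(v)\ell(v)^j$ and $s=(\eta/k)^{j/(j+1)}$. If $|\varphi|\le1$, $n\ge j+1$ and $ns\ge1$, then*
$$\operatorname{Var}\sum_{v\in V}\varphi(v)U_j(v)\le\frac{C_j(1+m_j)^2}{ns},$$
*where $C_j$ depends only on $j$.*

*Proof.* The sum is an average over tuples $(i_0,\dots,i_j)$ of distinct sample indices. The term of a tuple is bounded in absolute value by
$$h=\bar q(v)^{-j}\,\mathbf 1(v\preceq W_{i_1},\dots,v\preceq W_{i_j}),$$
where $v=W^V_{i_0}$ is its *root*, and $h=0$ if there is no root. We have $\mathbb Eh=m_j$.

Disjoint tuples are independent. Consider terms $h,h'$ whose tuples share $r\ge1$ indices. If $hh'\neq0$, their roots $v,v'$ are prefixes of a common history, so they are comparable. By symmetry, it suffices to treat the event $v\preceq v'$. Condition on the observations in the second tuple, with $h'\ne0$. There are two cases.

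*The index $i_0$ is not shared.* Then $r\le j$, and the conditional mean of $h\mathbf 1(v\preceq v')$ is at most
$$\sum_{u\in V,\ u\preceq v'}d_V(u)\,\bar q(u)^{-j}p(u)^{j-r}.$$
The terms with $p(u)\ge s$ contribute at most $m_js^{-r}$. The remaining histories form a chain, so their total $d_V$-mass is at most the value of $p$ at the shortest one, which is below $s$. They contribute at most $s^{j+1-r}(k/\eta)^j=s^{-r}$.

*The index $i_0$ is shared.* Then $v=v'$, and the conditional mean is at most $\bar q(v)^{-j}p(v)^{j+1-r}$. This is at most $s^{-r}$ if $p(v)<s$. Otherwise it is at most $s^{-r}\bar q(v)\ell(v)^{j+1}$, which Lemma 5 bounds by $(j+1)m_js^{-r}$.

Thus $\mathbb Ehh'\le2(j+1)(1+m_j)^2s^{-r}$. The fraction of pairs of tuples sharing $r$ indices is $O_j(n^{-r})$. Summing over $r$ proves the claim. $\square$

### B.2 Reduction to population inequalities

Let $F$ and $g$ be polynomials of degrees $L$ and $L-1$ with positive leading coefficients. Every $m_j$ involved in estimating $\Phi(F)$ is at most $C(1+|\Phi(F)|)$, and likewise for $\Psi(g)$. By Lemma 6, once $n/k^{1-1/L}$ exceeds a constant, each estimate has standard deviation at most
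$$C\,(1+|\text{its mean}|)\,\big(k^{1-1/L}/n\big)^{1/2}.\tag{3}$$
Here $C$ depends on $\eta$ and the polynomial. It also depends on $T$ for $\Phi$, but not for $\Psi$.

Suppose the mean lies in $[0,c_0]$ when $\Delta=0$, and is at least $c_1>c_0$ when $\Delta\ge\varepsilon$. By Chebyshev's inequality, rejecting above $(c_0+c_1)/2$ then has error probabilities at most $0.01$, using $O(k^{1-1/L})$ trajectories.

For locators, fix $R\ge2$ and let $\psi_j(\theta)=\theta^j(\min\{\theta,R\}-1)$. For $j\ge1$ and $\theta\ge0$, we have $\psi_j(\theta)\ge-\alpha_j$ and $\theta^j\le\psi_j(\theta)+R^j+1$. The function (2) satisfies
$$\sum_vf(v)(p(v)-q(v))\ge\sum_vU_{L-1}(v)\big(\min\{\ell(v),R\}-1\big).$$
The right side has mean $\Phi(\psi_L)$ or $\Psi(\psi_{L-1})$, according to the choice of $V$, and also satisfies (3) by Lemma 6. If this mean is at least a positive constant, then $O(k^{1-1/L})$ trajectories make (2) a witness with probability at least $0.99$.

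Finally, suppose $\Delta\ge\varepsilon$. Since $\bar q-q$ is a measure of mass at most $2\eta$, there is a prefix-free set $S$, with $\ell>1$ on $S$, such that
$$\sum_{v\in S}\bar q(v)(\ell(v)-1)\ge\varepsilon-2\eta.\tag{4}$$
Put $\bar\varepsilon=(\varepsilon-2\eta)/(1+2\eta)$. For every convex nondecreasing $G$ on $[1,\infty)$ with $G(1)=0$, Jensen's inequality gives
$$\sum_{v\in S}\bar q(v)G(\ell(v))\ge G(1+\bar\varepsilon).\tag{5}$$

### B.3 Upper bounds in Theorem 2

The definition of $\varepsilon_L$ gives $(\theta-1)_+\le\varepsilon_LP_L(\theta)$ for all $\theta\ge0$. By (4), $\Phi(P_L)\ge(\varepsilon-2\eta)/\varepsilon_L$ when $\Delta\ge\varepsilon$. When $\Delta=0$, we have $\Phi(P_L)\le1+2\eta$. These ranges are separated if $\varepsilon_L<\varepsilon$ and $\eta$ is small.

For the locator, take $R=2+\alpha_L/\varepsilon_L'$. Then
$$(\theta-1)_+\le\varepsilon'_L\big(1+\psi_L(\theta)/\alpha_L\big).$$
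On $[0,1]$ this follows from $\psi_L\ge-\alpha_L$, on $[1,R]$ from the definition of $\varepsilon_L'$, and beyond $R$ from $\theta^L\ge\theta-1$. By (4), $\Phi(\psi_L)$ is at least a positive constant if $\varepsilon'_L<\varepsilon$ and $\eta$ is small. $\square$

### B.4 Upper bounds in Theorem 3

Let $\rho=1/(2+\log H)$ and $\theta_0=1+(1-\rho)\varepsilon$. Each comparison below is strict at $\eta=0$, and so holds for small $\eta$.

**Detecting.** Let $L\ge2$ be the least integer with $P_{L-1}(\theta_0)>H/\rho$.

If $T\le1/\varepsilon$, then $\Phi(P_L)\le T(1+2\eta)$ under the null. Under the alternative, (5) gives $\Phi(P_L)\ge P_L(1+\bar\varepsilon)-1$. We have $P_L(1+\varepsilon)-1>2T-1\ge T$, as required.

If $T>1/\varepsilon$, then $\Psi(P_{L-1})\le1$ under the null. Under the alternative, apply Lemma 5 with $g=P_{L-1}\mathbf 1_{(1,\infty)}$ at each $v\in S$. The subtrees below these histories are disjoint, so (5) gives
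$$\Psi(P_{L-1})\ge\int_1^{1+\bar\varepsilon}P_{L-1}.$$
At $\eta=0$, this is at least $\rho\varepsilon P_{L-1}(\theta_0)>1$.

**Locating.** Take $R=3$, and let $L$ be the least integer with $\theta_0^{L-1}>2H/\rho$. Since $2H/\rho>e$, we have $L-1>1/\varepsilon$, so $\alpha_L\le\alpha_{L-1}\le\varepsilon$.

If $T\le1/\varepsilon$, use $\psi_L(\theta)\ge-\alpha_L+\theta_0^L(\theta-\theta_0)_+$. By (5),
$$\Phi(\psi_L)\ge-T\varepsilon(1+2\eta)+\theta_0^L(1+\bar\varepsilon-\theta_0).$$
At $\eta=0$, this equals $\varepsilon(\rho\theta_0^L-T)>0$.

If $T>1/\varepsilon$, then Lemma 5 and (5) give
$$\Psi(\psi_{L-1})\ge-\varepsilon+\int_1^{1+\bar\varepsilon}\psi_{L-1}.$$
At $\eta=0$, this is at least $-\varepsilon+\rho(1-\rho)\varepsilon^2\theta_0^{L-1}>0$.

**Size of the orders.** The two orders are at most
$$2+\frac{\operatorname{arcosh}\sqrt{H/\rho}}{\operatorname{arsinh}\sqrt{(1-\rho)\varepsilon}}\qquad\text{and}\qquad2+\frac{\log(2H/\rho)}{\log(1+(1-\rho)\varepsilon)}.$$
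Let $L^+_{\rm det}$ be the first order, and let $L^+_{\rm loc}$ be the larger of the two. Then $L_\bullet^+=O(\Lambda_\bullet)$. Since $\varepsilon\le1/H$, we also have $L_\bullet^+\le(1+o(1))\Lambda_\bullet$ as $H\to\infty$. Because $\Phi$ is used only when $T\le1/\varepsilon$, all constants depend only on $\varepsilon$. $\square$

### B.5 Proof of Proposition 4

The procedures use $q$ only through an envelope. Let $\widehat q$ be the empirical law of $m$ runs, and put $\bar q=(1+\eta)\widehat q+\eta/k$. The event $\bar q(x)<q(x)$ requires both $q(x)>\eta/k$ and $\widehat q(x)<q(x)/(1+\eta)$. By Chernoff's inequality, it has probability at most $\exp(-m\eta^3/(8k))$. Hence $\bar q$ is an envelope with probability at least $0.99$ once $m\ge8\eta^{-3}k\log(100k)$. $\square$

## Appendix C. Lower bounds

### C.1 Random instances

Every law $d$ on histories arises from an instance whose data contain nothing beyond $W$. To construct it, draw $W\sim d$ and extend it to $X_{1:T}(a_{1:T})$. Let the agent follow $a_{1:T}$ for $|W|$ steps and then take other fixed actions. Let both the process and the twin output fixed symbols after any departure from $a_{1:T}$. When $\Delta=0$, Proposition 1 shows that these data are consistent with a twin that is correct for every action sequence.

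Lower bounds carry over to longer horizons by appending steps with one possible observation and no departures. It also suffices to treat large $k$, since at least one trajectory is always needed.

A *block* is a random function $\theta\ge0$, with finitely many possible values, on words of length at most $T-1$ over $\{1,\dots,b\}$. We require
$$D(v):=\theta(v)-\frac1b\sum_{u\text{ child of }v}\theta(u)\ge0,\qquad\pi:=\mathbb E\,\theta(\emptyset)<1.$$
For $T=1$, a block is a single random number. A block is *null* if $\theta\le1$. It is *far* if
$$\mathbb E\max_{S\text{ prefix-free}}\sum_{v\in S}b^{-|v|}(\theta(v)-1)\ge\varepsilon.\tag{6}$$

Take $K=\lfloor k/b^{T-1}\rfloor$ independent copies $\theta_1,\dots,\theta_K$ of a block. Let $\mathcal X_1=\{1,\dots,K\}$, let the later observation spaces have size $b$, and let $q$ be uniform. With $\xi=K^{-1/2}\log K$, define weights on histories by
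$$\omega(x,v)=K^{-1}b^{-|v|}D_x(v),\qquad\omega(\emptyset)=1-\pi\pm\xi.$$
We use the plus sign for null blocks and the minus sign for far blocks. Let $Z$ be the total weight and put $d=\omega/Z$. Telescoping gives
$$\frac{p(x,v)}{q(x,v)}=\frac{\theta_x(v)}Z,\qquad Z=1-\pi\pm\xi+\frac1K\sum_x\theta_x(\emptyset).$$

Averages over blocks fluctuate by $O_{\mathbb P}(K^{-1/2})=o(\xi)$. The following therefore hold with probability tending to one.

- For null blocks, $Z\ge1$, and so $\Delta=0$.
- For far blocks, $1-2\xi\le Z\le1-\xi/2$, and so $\Delta\ge(\varepsilon-o(\xi))/Z\ge\varepsilon$.

Fix $M\ge1$, and let $n=\lfloor c\,k^{1-1/(M+1)}\rfloor$ with $c$ small. We give the procedure independent Poisson counts with means $2n\omega(\cdot)$. With probability tending to one, these supply at least $n$ i.i.d. draws from $d$, so it suffices to prove failure in this experiment. The probability that some block receives more than $M$ counts is
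$$O\big(K(n/K)^{M+1}\big)=O(c^{M+1}).\tag{7}$$

**Lemma 7.** *If a null block and a far block have the same mixed moments up to total degree $M$, then $n_{\rm det}(k,\varepsilon,T)=\Omega(k^{1-1/(M+1)})$.*

*Proof.* The Poisson means within a block are linear in $\theta$, and their sum $\bar\lambda$ is $O(n/K)$. Expand the probability of each count vector as a power series in these means. Summed over count vectors, the terms of total degree $j$ have absolute value at most $(2\bar\lambda)^j/j!$. Terms of degree at most $M$ have equal expectations under the two blocks.

The total variation distance is therefore $O((n/K)^{M+1})$ for one block, and $O(c^{M+1})$ for all of them. The count at $\emptyset$ is independent of the blocks and contributes $O(\xi\sqrt n)=o(1)$. For small $c$, no test can have both error probabilities at most $0.05$. $\square$

### C.2 Lower bounds in Theorem 2

**Detecting.** Suppose $\varepsilon\le\varepsilon_M$. By Lemma 7, it suffices to find a null law $\mu$ and a far law $\nu$ that agree in $M$ moments.

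For $M=1$, let $\mu$ be the point mass at $\sqrt\varepsilon$. Let $\nu$ have the same mean and be supported on $\{0,1/(1-\sqrt\varepsilon)\}$. Then $\mathbb E_\nu(\theta-1)_+=\varepsilon$.

For $M\ge2$, choose $\theta_*>1$ with $(\theta_*-1)/P_M(\theta_*)=\varepsilon_M$. Let $x_i=\cos^2(i\pi/(2M))$ for $0\le i\le M$, where $\pi$ inside a cosine is the usual constant. Lagrange interpolation gives
$$F(\theta_*)=\sum_ic_iF(x_i)\qquad(\deg F\le M),$$
where $c_i$ has sign $(-1)^i$. Since $P_M(x_i)$ is $1$ for even $i$ and $0$ for odd $i$, the even coefficients sum to $P_M(\theta_*)$.

Let $\mu$ put mass $c_i/P_M(\theta_*)$ at $x_i$ for even $i$. Let $\nu$ put mass $|c_i|/P_M(\theta_*)$ at $x_i$ for odd $i$, and mass $1/P_M(\theta_*)$ at $\theta_*$. These are probability measures with the same first $M$ moments. Their mean is below one because $\mu$ charges $x_2<1$, and $\mathbb E_\nu(\theta-1)_+=\varepsilon_M\ge\varepsilon$.

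**Locating.** Let $M=L_{\rm loc}-1$. A locator yields a test, so the only remaining case is $\varepsilon_M<\varepsilon\le\varepsilon'_M$. This forces $M\ge2$.

Let $\delta$ attain $\varepsilon'_M$. Let $\nu$ be the law on $\{M/(M+1),\,1+\delta\}$ with $\mathbb E_\nu\theta^M(\theta-1)=0$. Solving for its weights gives $\mathbb E_\nu(\theta-1)_+=\varepsilon'_M$. Its mean is below one, since $\theta-1<\theta^M(\theta-1)$ at both atoms. Hence $\nu$ is far.

Put $y=(M+1)\delta$. The first-order condition for $\delta$ reads
$$y^2(1+\delta)^{M-1}=\big(M/(M+1)\big)^{M-1}.$$
This gives $y\le1$, hence $(1+\delta)^{M-1}\le e$, and hence $y\ge1/e$. The law proportional to $\theta^M\nu(d\theta)$ has mean one and kurtosis $y-1+1/y<3$.

Let $\lambda=2n/K$, and condition on counts that are all at most $M$. The $\theta_x$ remain independent, and each is stochastically dominated by the law $\tilde\nu$ proportional to $\theta^Me^{-\lambda\theta}\nu(d\theta)$. Since $M\ge2$, we have $\xi\ll\lambda\to0$. For large $k$, the law $\tilde\nu$ therefore has kurtosis at most $3$ and mean $1-\Theta(\lambda)\le1-2\xi$.

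On the event $Z\ge1-2\xi$, a witness must satisfy $\sum_xf(x)(\theta_x-1+2\xi)>0$. The conditional probability of this inequality is at most $\mathbb P(Y>0)$, where
$$Y=\sum_xf(x)(\tilde\theta_x-\mathbb E\tilde\theta_x),\qquad\tilde\theta_x\overset{\rm i.i.d.}{\sim}\tilde\nu.$$
We have $\mathbb EY^4\le3(\mathbb EY^2)^2$. Unless $Y=0$, the fourth moment method (Berger, 1997) gives, by the Cauchy–Schwarz and Hölder inequalities,
$$\mathbb P(Y<0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac1{12}.$$
By (7), the success probability is at most $11/12+O(c^{M+1})+o(1)$. This is below $0.95$ for small $c$. $\square$

### C.3 Lower bounds in Theorem 3

Fix a rational $\rho\in(0,1/2]$, and choose $\Gamma$ such that
$$\frac\Gamma{\Gamma+4}\big(1-e^{-\Gamma-4}\big)\ge\frac1{1+\rho}.$$
Assume $H$ is large in terms of $\rho$, and work at horizon $\lceil H\rceil\le T$. Choose a rational $\delta\in[(1+\rho)\varepsilon,(1+2\rho)\varepsilon]$, and put
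$$\beta=\frac\Gamma H\le\frac12,\qquad1+\delta'=\frac{1+\delta}{1-\rho\delta}.$$

**Renewal blocks.** Let $\tau$ be a law on finitely many rationals in $[0,1+\delta]$, with mean below one. Choose $b$ so that $b\theta/(1+\delta)$ is an integer on its support.

Declare the root *active*. Each active word $v$ receives an independent value $\theta(v)\sim\tau$. If $v$ has children, a uniformly random set of $b\theta(v)/(1+\delta)$ of them is active. Inactive words and their descendants have value zero. Since every value is at most $1+\delta$, we have $D\ge0$, so this defines a block. It has two properties.

*(i) Its mixed moments up to degree $M$ depend only on the first $M$ moments of $\tau$.*

To see this, write a monomial as $\theta(\emptyset)^j$ times nonconstant monomials in the subtrees of $r$ distinct children, where $j+r\le M$. Given $\theta(\emptyset)=\theta$, these children are all active with probability $(b\theta/(1+\delta))_r/(b)_r$, a polynomial of degree $r$ in $\theta$. If they are all active, their subtrees are independent renewal blocks of smaller depth. The claim follows by induction on the depth.

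*(ii) The block is far if $\tau$ puts mass $\beta$ at $1+\delta$ and the rest on $[0,1]$, with $\mathbb E_\tau(1-\theta)_+\le\delta$.*

Along a fixed path, the value $1+\delta$ first occurs at depth $t$ with probability $\beta\sigma^t$, where
$$\sigma=\frac{\mathbb E_\tau[\theta\,\mathbf 1(\theta\le1)]}{1+\delta}\ge1-\beta-2\delta\ge1-\frac{\Gamma+4}H.$$
Taking $S$ to be the set of first occurrences bounds the left side of (6) below by
$$\delta\beta\sum_{t=0}^{\lceil H\rceil-1}\sigma^t\ge\frac{\delta\,\Gamma}{\Gamma+4}\big(1-e^{-\Gamma-4}\big)\ge\varepsilon.$$

**Detecting.** Let $M$ be the largest integer with $e^{2M\sqrt{\delta'}}\le\rho/(2\beta)$. For large $H$ we have $M\ge2$. Take the nodes
$$x_i=(1-\rho\delta)\cos^2\frac{i\pi}{2(M-1)},\qquad0\le i\le M-1,$$
and let $c_i$ be their Lagrange coefficients at $1+\delta$. The signs alternate, so
$$\sum_i|c_i|=2P_{M-1}(1+\delta')-1<e^{2M\sqrt{\delta'}}\le\frac\rho{2\beta}.$$
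Perturb the nodes to rationals in $[0,1-\rho\delta]$, keeping this bound on $\sum_i|c_i|$.

Put $w_i=\beta\delta c_i/(1-x_i)$. Then $\sum_i|w_i|\le1/2$ and $\sum_i|w_i|(1-x_i)\le\delta$. For $\deg F\le M$, interpolating $(F(\theta)-F(1))/(\theta-1)$ gives
$$\beta\big(F(1+\delta)-F(1)\big)+\sum_iw_i\big(F(x_i)-F(1)\big)=0.$$

Let $\nu$ put mass $\beta$ at $1+\delta$, mass $(w_i)_+$ at $x_i$, and the rest at $1$. Let $\mu$ put mass $(-w_i)_+$ at $x_i$ and the rest at $1$. The identity shows that they agree in $M$ moments. Their common variance is positive, so $\mu$ is not concentrated at $1$ and their mean is below one.

Build renewal blocks from $\mu$ and $\nu$ with the same $b$. By (i), (ii) and Lemma 7, $n_{\rm det}=\Omega(k^{1-1/(M+1)})$.

**Locating.** Let $\tau$ put mass $\beta$ at $1+\delta$ and the rest at $1-\rho\delta$. For large $H$ its mean is below one, and its renewal block is far by (ii). Call a word *high* if its value is $1+\delta$. Let $M$ be the largest integer with $\beta(1+\delta')^M\le\rho/40$.

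We claim that, for suitable $b$ and large $k$, each word $v$ in a block with at most $M$ counts has posterior probability at most $\rho/10$ of being high. If the counts fall at $v_1,\dots,v_m$, this probability is
$$(1+o(1))\,\frac{\mathbb E[\mathbf 1(v\text{ high})\prod_iD(v_i)]}{\mathbb E\prod_iD(v_i)}\qquad(k\to\infty).$$
Up to symmetries of the tree, the number of configurations $(v,v_1,\dots,v_m)$ is bounded independently of $b$. Fix one, and let $b\to\infty$. In the limit, distinct children of a word $u$ are active independently with probability $\theta(u)/(1+\delta)$. By the law of large numbers, $D(u)$ becomes $\theta(u)(1-\pi/(1+\delta))$ when $u$ has children, and it equals $\theta(u)$ otherwise. All variables are bounded, so both expectations converge, and the denominator has a positive limit.

In this limiting model, given that $v$ is active, the counts reweight the law of $\theta(v)$ by $\theta^j$. Here $j\le M$ is the number of counts at $v$, plus the number of children of $v$ whose subtrees contain a count. The limiting ratio is thus at most $\beta(1+\delta')^M/(1-\beta)\le\rho/20$. Fixing a large $b$ proves the claim.

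For large $k$, high words have $p/q-1\le2\delta$, while all other words have $p/q-1\le-\rho\delta/2$. A witness must therefore place at least a fraction $\rho/5$ of its weight $fq$ on high words, where the empty history is ignored. By the claim and Markov's inequality, this has conditional probability at most $1/2$. Together with (7), this gives $n_{\rm loc}=\Omega(k^{1-1/(M+1)})$.

**Conclusion.** As $H\to\infty$, we have $\limsup\delta'/\varepsilon\le(1+2\rho)^2$. In both constructions, therefore,
$$\liminf_{H\to\infty}\frac{M+1}{\Lambda_\bullet}\ge(1+2\rho)^{-2}.$$

Let $L^-_\bullet$ be the largest integer $L$ for which $n_\bullet(k,\varepsilon,\lceil H\rceil)=\Omega(k^{1-1/L})$. It exists and is at most $L_\bullet^+$ by Appendix B. Since $\lceil H\rceil\le\lceil1/\varepsilon\rceil$, the implied constant can be taken to depend only on $\varepsilon$.

Letting $\rho\to0$ shows that $L^\pm_\bullet/\Lambda_\bullet\to1$ as $H\to\infty$. For bounded $H$, Theorem 2 and (1) bound $L^-_\bullet/\Lambda_\bullet$ away from zero. $\square$

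## References

J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 63, 2017.

B. Berger. The fourth moment method. *SIAM Journal on Computing*, 26, 1997.

C. L. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *Conference on Learning Theory*, 2022.

R. Cornish, M. F. Taufiq, A. Doucet and C. Holmes. Causal falsification of digital twins. arXiv:2301.07210, 2023.

F. Dadgostari and N. Nazemi. Equilibrium causal digital twins: validation, transport, and identification limits. arXiv:2607.21667, 2026.

R. Ferreira Pinto Jr. and N. Harms. Testing support size more efficiently than learning histograms. arXiv:2410.18915, 2024.

J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64, 2018.

A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30, 2002.

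L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

O. Laudy. The digital twin counterfactual framework: a validation architecture for simulated potential outcomes. arXiv:2604.01325, 2026.

C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80, 1990.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 2008.

S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39, 2009.

J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7, 1986.

M. F. Taufiq. *Uncertainty Quantification and Causal Considerations for Off-Policy Decision Making*. DPhil thesis, University of Oxford. arXiv:2502.06011, 2025.

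G. Valiant and P. Valiant. The power of linear estimators. *Foundations of Computer Science*, 2011.

G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46, 2017.

S. Vallinayagam, A. Pensia and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

J. Zhang and E. Bareinboim. Near-optimal reinforcement learning in dynamic treatment regimes. *Advances in Neural Information Processing Systems*, 2019.
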